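# Linear Sparsity on Every Support: Compressed Sensing for Quaternionic Signals with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider quaternionic trigonometric polynomials with $M$ non-zero coefficients out of $d$, sampled without noise at independent uniform points of the torus. For any prescribed support and directions of the coefficients, $CM\log(ed/M)$ samples allow reconstruction by $\ell_1$-minimization with high probability, for all moduli and almost all choices of signs. A fixed sampling ratio therefore permits sparsity proportional to $d$, which is false for samples drawn from the pixel grid. The main tool is a power law for the number of small singular values of the sampling matrix.

## 1 Introduction

Compressed sensing promises reconstruction from a number of samples comparable to the sparsity. For Fourier samples the classical guarantees contain an additional logarithm. Candès, Romberg and Tao [9] showed that $CM\log d$ random grid points determine a given $M$-sparse spectrum of length $d$. Rauhut [17] obtained this rate for uniform points of the torus, and Gomes, Hartmann and Kähler [13] extended it to the quaternionic atoms used for color images. Known bounds for a fixed support with random signs contain the same factor [8]. If the sampling ratio is fixed and the resolution grows, these results cover a vanishing fraction of the coefficients. Gaussian matrices, including quaternionic ones [4], need only $CM\log(ed/M)$ rows. Rauhut [18] asked about this rate for trigonometric sampling, in the stronger context of uniform recovery.

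Chen et al. [10, 11] recently reached linear sparsity, and the Gaussian threshold, for subsampled unitary matrices and *uniformly random* supports. The supports of images are far from random. The restricted isometry bound of [6] covers all supports but keeps a factor $\log M$. On the grid this factor is unavoidable, because some supports turn sampling into coupon collecting.

We show that the obstruction disappears in the continuous sampling model of [13, 17]. For every prescribed support, $CM\log(ed/M)$ samples suffice for almost all signs (Theorem 3.3). The same number suffices, with any fixed probability, for each given signal whose sign pattern has a flat Fourier transform (Theorem 3.2). The proofs also apply to complex polynomials, for which the results appear to be new as well. We do not remove the logarithm for every prescribed sign pattern, and we do not claim that one sampling set serves all supports.

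The difficulty is that the sampling matrix restricted to the support can be badly conditioned. The usual conditioning results [12, 14] require about $M\log M$ points. We replace them by a power law for the number of small singular values (Theorem 3.1). Its proof counts independent translates of a localized function, an idea that goes back to Amrein and Berthier [2]. We then combine it with the golfing scheme [7, 15] and with repeated truncation, as in [10, 16].

## 2 Preliminaries

We write a quaternion as $q=q^0+q^1\mathbf I+q^2\mathbf J+q^3\mathbf K$ and put $\operatorname{sgn}q=q/|q|$ for $q\ne0$. The torus $\mathbb T^2=[0,2\pi)^2$ carries normalized Lebesgue measure, denoted by $|\cdot|$, and $\|\cdot\|_r$ is the $L^r$-norm. The letters $C,c$ denote positive absolute constants. Finite point sets are counted with multiplicity.

### 2.1 Quaternionic Atoms

Let $\Lambda=[-\rho,\rho]^2\cap\mathbb Z^2$, $d=(2\rho+1)^2$ and $h=2\pi/\sqrt d$. For $k\in\Lambda$ put
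$$\Psi_k(x)=e^{\mathbf Ik_1x_1}e^{\mathbf Jk_2x_2},\qquad e_k(x)=e^{ik\cdot x}.$$
Then $\int\overline{\Psi_k}\Psi_l=\delta_{kl}$. For $E\subset\Lambda$ let $V_E$ be the complex span of the $e_k$, $k\in E$, and let $P_E$ be the orthogonal projection onto it.

The *orbit* of $k$ is $O(k)=\{(\pm k_1,\pm k_2)\}$. The four real components of $\Psi_kc_k$ lie in $V_{O(k)}$. Hence, for $f=\sum_k\Psi_kc_k$ and every orbit $O$,
$$\sum_{k\in O}|c_k|^2=\sum_{\alpha=0}^3\sum_{k\in O}|\widehat{f^\alpha}(k)|^2. \tag{2.1}$$
By a dimension count, every $\mathbb H$-valued function with components in $V_O$ has the form $\sum_{k\in O}\Psi_kc_k$.

### 2.2 Random Point Sets

Let $Z_m$ be the uniform Poisson process on $\mathbb T^2$ with $m$ points on average. The first lemma is the method of [1].

**Lemma 2.1** *Let $X$ be $Z_m$ or a set of $m$ independent uniform points. Let $u:\mathbb T^2\to\mathbb C^n$ satisfy $\|u\|^2\le\beta$, put $G=\sum_{x\in X}u(x)u(x)^*$, and assume $a\,\mathrm{Id}\preceq\mathbb EG\preceq b\,\mathrm{Id}$. Then $\mathbb E\operatorname{tr}e^{G/\beta}\le ne^{2b/\beta}$, and the expected number of eigenvalues of $G$ in $[0,a/4]$ is at most $ne^{-a/(4\beta)}$.*

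*Proof* We have $e^{\pm uu^*/\beta}\preceq\mathrm{Id}+(e^{\pm1}-1)uu^*/\beta$. Given $|X|$, the Golden–Thompson inequality bounds $\mathbb E\operatorname{tr}e^{\pm G/\beta}$ by $n(1+\frac{2b}{m\beta})^{|X|}$ and $n(1-\frac a{2m\beta})^{|X|}$, respectively. Average over $|X|$ and use Markov's inequality. □

A family of point sets is *increasing* if it is closed under adding points. The families used below are semialgebraic for each cardinality, so measurability causes no difficulty. The next lemma is related to the Poisson inequalities of [19].

**Lemma 2.2** *Let $0<q\le1$.*

(i) *If $F$ is bounded and $0\le F(X)-F(X\cup\{x\})\le1$ for all $X,x$, then $\mathbb Ee^{qF(Z_{(1+q)m})}\le e^{q\mathbb EF(Z_m)}$.*

(ii) *Let $\mathcal A$ be increasing, $\mathbb P(Z_m\in\mathcal A)\ge1/2$ and $\kappa>0$. With probability at least $1-e^{-q\kappa/2}$, the set $Z_{(1+q)m}$ can be brought into $\mathcal A$ by adding at most $\kappa$ points.*

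*Proof* For bounded $\Phi$, differentiating the Poisson series gives
$$\frac{d}{dm}\mathbb E\Phi(Z_m)=\mathbb E\int\big(\Phi(Z_m\cup\{x\})-\Phi(Z_m)\big)dx.$$
Put $F_s(X)=\mathbb EF(X\cup Z_{(1-s)m})$ and $\delta_s=F_s(X)-F_s(X\cup\{x\})\in[0,1]$. Then
$$\frac d{ds}\mathbb Ee^{qF_s(Z_{s(1+q)m})}=m\,\mathbb E\Big[e^{qF_s}\int\big(q\delta_s-(1+q)(1-e^{-q\delta_s})\big)dx\Big]\le0,$$
because $1-e^{-u}\ge u/(1+u)$. Comparing $s=0$ and $s=1$ proves (i).

For (ii), let $\mathcal E$ be the family of sets which cannot be brought into $\mathcal A$ in this way. It is closed under deletion. Let $\Delta(X)$ be the least number of deletions that take $X$ into $\mathcal E$. Then $\Delta=0$ on $\mathcal E$ and $\Delta>\kappa$ on $\mathcal A$. Apply (i) to $F=-\min\{\Delta,\kappa\}$. □

The other probabilistic inequalities that we use are standard and can be found in [5].

### 2.3 Two Facts about Polynomials

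For a polynomial in one variable, $\|P\|_{\ell_1}$ is the sum of the moduli of its coefficients.

**Lemma 2.3** *If $\deg P<L$ and $\deg PQ\le n$, then $\|P\|_{\ell_1}\|Q\|_{\ell_1}\le2^L\binom{n+L}L^2\|PQ\|_{\ell_1}$.*

*Proof* Write $P=\gamma\prod(1-\zeta z)\prod(z-\zeta')$ with $|\zeta|,|\zeta'|\le1$, so that $\|P\|_{\ell_1}\le2^L|\gamma|$. The Taylor coefficients of $\prod(1-\zeta z)^{-1}$ up to order $n$ have total modulus at most $\binom{n+L}L$. Division by the first product therefore increases the norm by at most this factor. After reversing the order of the coefficients, the same holds for the second product. □

The following lemma is the step that has no analogue for sampling on a grid.

**Lemma 2.4** *Let $\phi$ be a trigonometric polynomial of degree at most $\sqrt d$ in each variable, with $0<\phi\le H$ and $H\ge1$. For $1\le L\le\sqrt d$ there is a set $\widetilde B$ with $|\widetilde B|\le C|\{\phi>1\}|$ such that*
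$$\phi\le e^{2L}H^{1/100}\quad\text{on }z+[-2Lh,2Lh]^2,\qquad z\notin\widetilde B.$$

*Proof* In one variable, $\phi(x)=|P(e^{ix})|$ with $\deg P\le2\sqrt d$. By reflection we may assume that $P$ has no zeros in the unit disc. For $|z|=1\le|\zeta|$ we have $|rz-\zeta|^2\ge r|z-\zeta|^2$. With $r=e^{-L/\sqrt d}$ this gives $\log|P(z)|\le\log|P(rz)|+L$.

Applying this in both variables yields $\log\phi\le2L+\mathcal P*\log\phi$, where $\mathcal P$ is the product of two Poisson kernels with parameter $r$. Since $Lh\le C(1-r)$, a translation by a vector in $[-2Lh,2Lh]^2$ changes $\mathcal P$ by a bounded factor. So on the square around $z$,
$$\log\phi\le2L+C\,(\mathcal P*1_{\{\phi>1\}})(z)\log H.$$
Take $\widetilde B=\{\mathcal P*1_{\{\phi>1\}}>c\}$ and use Markov's inequality. □

## 3 Sparse Sampling on a Prescribed Support

### 3.1 The Setting

Let $T\subset\Lambda$, $|T|\le M\le d$, and $f=\sum_{k\in T}\Psi_kc_k$ with $c_k\in\mathbb H$. The sampling set $X$ consists of $N$ independent uniform points of $\mathbb T^2$. *Basis pursuit* is the problem
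$$\sum_{k\in\Lambda}|b_k|\to\min\quad\text{s.t.}\quad\sum_{k\in\Lambda}\Psi_k(x)b_k=f(x),\quad x\in X. \tag{3.1}$$
It uses no information about $T$. We say that $f$ is *recovered* if $c$ is the unique minimizer. We write $\mathcal F_{TX}=(\Psi_k(x))_{x\in X,\,k\in T}$.

### 3.2 Recovery by Basis Pursuit

The matrix $\mathcal F_{TX}$ is almost surely injective when $N\ge|T|$ [13, Lemma 4.2]. In particular, recovery is trivial for $N\ge d$. Our first theorem makes this injectivity quantitative.

**Theorem 3.1** *There is an absolute constant $C$ such that the following holds. Let $p\ge1$ and $N\ge CpM\log(ed/M)$. For $1/M\le u\le1$, the expected number of eigenvalues of $M^{-1}\mathcal F_{TX}^*\mathcal F_{TX}$ in $[0,u]$ is at most $20Mu^p$.*

The second theorem concerns one given signal. Its *sign polynomial* is $g=\sum_{c_k\neq0}\Psi_k\operatorname{sgn}c_k$.

**Theorem 3.2** *There is an absolute constant $C$ such that the following holds. Assume $\|g\|_{20}\le A\sqrt M$ with $A\ge1$, and let $0<\epsilon<1$. If*
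$$N\ge CM\log(eAd/M)\log(2/\epsilon),$$
*then $f$ is recovered with probability at least $1-\epsilon$.*

The choice $A=\sqrt M$ is always allowed and gives the classical order $M\log d$. For random signs $A$ is typically bounded, and we obtain our main result. We attach one sign to each orbit, which is the natural model for color images (see Sect. 5).

**Theorem 3.3** *For every $p\ge1$ there is a constant $C_p$ such that the following holds. Fix $T$ with $|T|\le M$ and unit quaternions $u_k$, $k\in T$. If*
$$N\ge C_pM\log(ed/M),$$
*then, with probability at least $1-M^{-p}$, the set $X$ has the following property. For all but a fraction $\exp(-M^{1/3})$ of the choices of signs $\varepsilon_O=\pm1$, every signal*
$$f=\sum_{k\in T}\Psi_k\,\varepsilon_{O(k)}a_ku_k,\qquad a_k\ge0,$$
*is recovered.*

By conditioning, the theorem also covers independent signs of the individual coefficients, and independent directions uniformly distributed on the unit sphere of $\mathbb H$.

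## 4 Proof of the Main Theorems

We replace $M$ by $\min\{4M,d\}$, which only affects constants. Fix $S\subset\Lambda$ with $|S|=M$ containing every orbit that meets $T$, and fix a number $D\ge ed/M$.

Let $\delta_x\in V_\Lambda$ be defined by $\langle f,\delta_x\rangle=f(x)$, and put
$$v(x)=M^{-1/2}P_S\delta_x,\qquad G_X=\sum_{x\in X}v(x)v(x)^*.$$
Then $\|v(x)\|_2=1$, and $M\int vv^*$ is the identity of $V_S$. Finally, let
$$\mathcal K_X=\Big\{f\in V_\Lambda:\ f|_X=0,\ \sum_{k\notin S}|\hat f(k)|\le1\Big\},\qquad[g]_X=\sup_{f\in\mathcal K_X}|\langle f,g\rangle|.$$
If $G_X$ is invertible, then $\mathcal K_X$ is compact and $[\cdot]_X$ is a seminorm. It decreases as $X$ grows, and
$$[\delta_x]_X=0\quad(x\in X),\qquad[g]_X\le\|\hat g\|_\infty\quad(g\in V_{\Lambda\setminus S}). \tag{4.1}$$

The following lemma reduces recovery to estimates for complex polynomials.

**Lemma 4.1** *Let $g=\sum_{k\in T}\Psi_k\sigma_k$ with $|\sigma_k|=1$. Assume that $G_X$ is invertible and $[g^\alpha]_X\le1/10$ for $\alpha=0,\dots,3$. Then every signal with coefficients $c_k=a_k\sigma_k$, $a_k\ge0$, $k\in T$, is recovered.*

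*Proof* Let $z\ne0$ be such that $f=\sum\Psi_kz_k$ vanishes on $X$. By (2.1) and the Cauchy–Schwarz inequality on each orbit,
$$\sum_{k\notin S}|\widehat{f^\alpha}(k)|\le2\sum_{k\notin T}|z_k|.$$
The right side is positive because $G_X$ is invertible. Moreover,
$$\Big|\operatorname{Re}\sum_{k\in T}\overline{\sigma_k}z_k\Big|=\Big|\sum_\alpha\langle f^\alpha,g^\alpha\rangle\Big|\le\frac45\sum_{k\notin T}|z_k|.$$
Hence $\|c+z\|_{\ell_1}\ge\operatorname{Re}\sum_{k\in T}\overline{\sigma_k}(c_k+z_k)+\sum_{k\notin T}|z_k|>\|c\|_{\ell_1}$. □

### 4.1 Analysis of the Badly Predicted Points

Let $X_\tau=Z_{\tau M}$, viewed as a process that increases with $\tau$. Let $\nu_\tau(u)$ be the expected fraction of eigenvalues of $G_{X_\tau}$ in $[0,u]$. In this subsection we write $f[x]=\langle f,v(x)\rangle$.

For an integer $L\ge1$ put
$$t=D^{-C_0L},\qquad w=2L\lceil D\rceil,\qquad J=\lfloor M/(100wL)\rfloor.$$
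We choose the absolute constant $C_0$ so large that
$$\max\Big\{10^3w^3,\ e^{2L},\ 2^L\tbinom{2w+L}L^2\Big\}\le t^{-1/2}. \tag{4.2}$$
We call $L$ *admissible* if $t\ge M^{-1/100}$. In that case $w\le\sqrt d/10$ and $J\ge M/(200wL)\ge Mt^{1/2}$. Define
$$\ell_X(y)=\big\langle(t^{100}+G_X)^{-1}v(y),v(y)\big\rangle=\max\big\{|f[y]|^2:\ \langle(t^{100}+G_X)f,f\rangle\le1\big\}.$$
This function measures how badly the samples predict the value at $y$, and it decreases as $X$ grows. Put
$$B_X=\{\ell_X>t^{-2}\},\qquad\pi_\tau(t)=\mathbb P\big(\ell_{X_\tau}(0)>t^{-50}\big).$$

We first show that deleting a few samples cannot make $B_X$ large.

**Lemma 4.2** *Let $0<q\le1$. With probability at least $0.9$, the set $X=X_{(1+3q)\tau}$ satisfies, for all $R\subset X$,*
$$q^2\tau M\,|B_{X\setminus R}|\le400\Big(|R|\log\frac4q+M\nu_\tau(t^{1/2})+Mt^{1/2}+3\Big).$$

*Proof* Consider
$$F(X)=\frac{\log\det(t+G_X)-\log\det(t^{100}+G_X)}{99\log(1/t)}\ge0.$$
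An eigenvalue $\lambda$ contributes at most $\min\{1,t/\lambda\}$. Thus $\mathbb EF(X_\tau)\le\mu:=M\nu_\tau(t^{1/2})+Mt^{1/2}$. Adding a point $x$ decreases $F$ by
$$\frac1{99\log(1/t)}\log\frac{1+\ell_X(x)}{1+\langle(t+G_X)^{-1}v(x),v(x)\rangle}\in[0,1].$$
The inner product in the denominator is at most $1/t$, so the decrease is at least $1/200$ for $x\in B_X$. Points arrive at rate $M$, and $1-e^{-u}\ge u/2$ on $[0,1]$. Therefore
$$\exp\Big(qF(X_s)+\frac{qM}{400}\int_{(1+q)\tau}^s|B_{X_r}|\,dr\Big),\qquad s\ge(1+q)\tau,$$
is a supermartingale. Since $|B_{X_r}|$ decreases, Lemma 2.2(i) gives
$$\mathbb E\exp\big(q^2\tau M|B_{X_{(1+2q)\tau}}|/400\big)\le\mathbb Ee^{qF(X_{(1+q)\tau})}\le e^\mu.$$

The set $X_{(1+2q)\tau}$ arises from $X$ by deleting each point independently with probability $q/(1+3q)\ge q/4$. Given $X$, all points of a subset $R$ are deleted with probability at least $(q/4)^{|R|}$. Hence
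$$\mathbb E\max_{R\subset X}\,(q/4)^{|R|}\exp\big(q^2\tau M|B_{X\setminus R}|/400\big)\le e^\mu,$$
and Markov's inequality concludes the proof. □

The next lemma is the central step. It turns a bound that is polynomial in $L$ into an exponential one.

**Lemma 4.3** *Let $L$ be admissible, $1/L\le q\le1$ and $\tau\ge C$. If $\nu_\tau(t^{1/2})\le q^2/(DL)$, then*
$$\pi_{(1+4q)\tau}(t)\le\exp(-cq^4L\tau).$$

*Proof* Let $\eta>0$ be a small absolute constant and $\kappa=\eta q^3L\tau$. Let $\mathcal A_y$ be the increasing family of sets $X$ such that $\ell_{X\setminus R}(y)\le t^{-50}$ whenever $|R|\le\kappa$. It suffices to prove
$$\mathbb P\big(X_{(1+3q)\tau}\in\mathcal A_0\big)\ge1/2. \tag{4.3}$$
Indeed, $(1+q/4)(1+3q)\le1+4q$, so Lemma 2.2(ii) with parameter $q/4$ then gives $\pi_{(1+4q)\tau}(t)\le e^{-q\kappa/8}$.

Suppose that (4.3) fails. We will find about $JL$ independent functions concentrated on a set too small to carry them.

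By translation invariance, the set $Y=\{y:X\notin\mathcal A_y\}$, where $X=X_{(1+3q)\tau}$, has measure at least $1/4$ with probability at least $1/3$. Fix an $X$ for which this and Lemma 4.2 both hold. We have $3/M\le t^{1/2}\le q^2/(DL)$ and $1/(DL)\le CJL/M$. So, if $\tau\ge1/\eta$,
$$|B_{X\setminus R}|\le C\eta JL/M\qquad\text{whenever }|R|\le J\kappa. \tag{4.4}$$

*Step 1. Choice of points.* Take independent uniform points $y_1,\dots,y_J$. If $y_j\in Y$, choose $R_j\subset X$, depending only on $y_j$, with $|R_j|\le\kappa$ and $\ell_{X\setminus R_j}(y_j)>t^{-50}$. Otherwise let $R_j=\emptyset$. Put $R=\bigcup_iR_i$, $R^{(j)}=\bigcup_{i\ne j}R_i$ and $\mathbf h=(0,h)$. Consider the conditions

(a) $y_j\in Y$;

(b) $y_j+a\mathbf h\notin B_{X\setminus R^{(j)}}$ for all integers $|a|\le2w$;

(c) the rectangle $Q_j=y_j+[0,h]\times[-wh,wh]$ meets no other $Q_i$.

Condition (a) has probability at least $1/4$. Since $y_j$ is independent of $R^{(j)}$, (4.4) shows that (b) fails with probability at most $C\eta$. Condition (c) fails with probability at most $8Jw/d\le0.08$. For small $\eta$ we can therefore fix the points so that at least $0.15J$ indices satisfy (a)–(c).

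Apply Lemma 2.4 to $t^2\ell_{X\setminus R}$ with $H=t^{-100}$. It gives a set $\widetilde B$ with $|\widetilde B|\le C\eta JL/M$ such that
$$\ell_{X\setminus R}\le t^{-4}\quad\text{on }z+[-2Lh,2Lh]^2,\qquad z\notin\widetilde B. \tag{4.5}$$
The upper and lower halves of $Q_j$ each have measure $w/d\ge L/M$. So at most $C\eta J$ of the disjoint rectangles have a half contained in $\widetilde B$. We discard these and keep a set $\mathcal J$ of at least $J/10$ indices.

*Step 2. Independence of translates.* For $j\in\mathcal J$ choose $f_j\in V_S$ with
$$\langle(t^{100}+G_{X\setminus R_j})f_j,f_j\rangle\le1,\qquad|f_j[y_j]|>t^{-25}.$$
Then $|f_j[\,\cdot\,]|^2\le\ell_{X\setminus R}$. Put $z_a=f_j[y_j+a\mathbf h]$. Each half of $Q_j$ contains a point outside $\widetilde B$, and the square in (4.5) around this point cannot contain $y_j$. Hence each of the intervals $[-w,-1]$ and $[1,w]$ contains a run of $L$ consecutive integers on which $|z_a|\le t^{-2}$.

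Let $z'$ equal $z$ strictly between the two runs and vanish elsewhere. For $b=(b_0,\dots,b_{L-1})$ write $(b\star z)_a=\sum_lb_lz_{a+l}$. The sequence $b\star z'$ is supported in $[-w,w]$, and on its support it differs from $b\star z$ by at most $t^{-2}\|b\|_{\ell_1}$. It is also the coefficient sequence of a product of two polynomials. Lemma 2.3 and (4.2) give $\|b\star z'\|_\infty\ge t^{-24}\|b\|_{\ell_1}$, and so
$$\max_{|a|\le w}|(b\star z)_a|\ge t^{-23}\|b\|_{\ell_1}.$$
By the Hahn–Banach theorem there are sequences $\zeta_{j,l}$ on $[-w,w]$ with $\|\zeta_{j,l}\|_{\ell_1}\le t^{23}$ and $\sum_a\zeta_{j,l}(a)z_{a+l'}=\delta_{ll'}$ for $0\le l,l'<L$.

Let $Uf=f(\cdot+\mathbf h)$, and define a square matrix of size $n=|\mathcal J|L$ by
$$\mathcal M_{(j,l),(i,l')}=\sum_{|a|\le w}\zeta_{j,l}(a)\,(U^{l'}f_i)[y_j+a\mathbf h]. \tag{4.6}$$
Its diagonal blocks, those with $i=j$, are identity matrices.

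*Step 3. The matrix is close to the identity.* We use the trace norm $\|\cdot\|_*$. An $n\times n$ matrix of inner products between vectors of norms at most $a$ and $b$ has trace norm at most $nab$.

For $R'\subset X$ let $\Gamma_{R'}f=(t^{50}f,\ f[\,\cdot\,]1_{X\setminus R'})\in\mathcal H:=V_S\oplus\ell_2(X)$. Then $\|\Gamma_{R_i}f_i\|\le1$. For $x=y_j+a\mathbf h$ with $|a|\le2w$, put
$$\omega_{j,a}=\Gamma_{R^{(j)}}\big(t^{100}+G_{X\setminus R^{(j)}}\big)^{-1}v(x).$$
By (b), $\|\omega_{j,a}\|\le t^{-1}$. For $i\ne j$ we have $R_i\subset R^{(j)}$, and therefore $f_i[x]=\langle\Gamma_{R_i}f_i,\omega_{j,a}\rangle$.

Represent the column $(i,l')$ by the vector of $\mathcal H^L$ with $\Gamma_{R_i}f_i$ in position $l'$. Represent the row $(j,l)$ by $\big(\sum_a\overline{\zeta_{j,l}(a)}\,\omega_{j,a+l'}\big)_{l'<L}$, which has norm at most $\sqrt L\,t^{22}$. The inner products of these vectors agree with $\mathcal M$ outside the diagonal blocks. Removing diagonal blocks at most doubles the trace norm, so
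$$\|\mathcal M-\mathrm{Id}\|_*\le2n\sqrt L\,t^{22}\le n/4.$$

*Step 4. The matrix is close to one of small rank.* Put
$$\Sigma=\sum_{l<L}U^l(t^{100}+G_{X\setminus R})^{-1}U^{-l},$$
and let $P$ be its spectral projection for the eigenvalues above $t^{-10}$. By (4.5), $\langle\Sigma v(y),v(y)\rangle\le Lt^{-4}$ for $y\notin\widetilde B$. Consequently,
$$\operatorname{rank}P=M\int\|Pv(y)\|_2^2\,dy\le M|\widetilde B|+MLt^6\le(C\eta+t^5)JL.$$
Since $(U^lf_i)(U^lf_i)^*\preceq\Sigma$, we have $\|(\mathrm{Id}-P)U^lf_i\|_2\le t^{-5}$. Let $\mathcal M_1$ be the matrix (4.6) with $PU^{l'}f_i$ in place of $U^{l'}f_i$. Then $\|\mathcal M-\mathcal M_1\|_*\le nt^{18}\le n/4$.

With Step 3 this gives $\|\mathrm{Id}-\mathcal M_1\|_*\le n/2$. Hence
$$JL/20\le n/2\le\operatorname{rank}\mathcal M_1\le\operatorname{rank}P\le(C\eta+t^5)JL,$$
which is false for small $\eta$. This proves (4.3). □

### 4.2 Analysis of the Small Eigenvalues

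**Lemma 4.4** *For $\tau\ge1$,*
$$\nu_\tau(t^{100})\le\pi_\tau(t)+2t^{50},\qquad\nu_{2\tau}(t^{102})\le2\pi_\tau(t)+2e^{-\tau/(8t)}.$$

*Proof* Let $G=G_{X_\tau}$, and let $W$ be the span of its eigenvectors with eigenvalues at most $t^{100}$. Put $B=\{\ell_{X_\tau}>t^{-50}\}$, so that $\mathbb E|B|=\pi_\tau(t)$. Outside $B$ the projection $P_W$ onto $W$ satisfies $\|P_Wv\|_2^2\le2t^{100}\ell_{X_\tau}\le2t^{50}$. Integration gives the first bound.

The operator $M\int_BP_Wvv^*P_W$ has trace at most $M|B|$. It is therefore at most $1/2$ on a subspace $W'$ of codimension at most $2M|B|$ in $W$. Let $G'$ be an independent copy of $G$. We apply Lemma 2.1 to its points twice.

- With $u=1_{B^c}P_{W'}v$ and $\beta=t$, we get $G'\ge\tau/8$ on a subspace $W''$ of expected codimension at most $Me^{-\tau/(8t)}$ in $W'$.
- With $u=v$ and $\beta=1$, we get $G'\le3\tau/t$ on a subspace $V'\subset V_S$ of expected codimension at most $Me^{-\tau/t}$.

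Suppose that $f\ne0$, $f_1=P_Wf\in W''$ and $f_2=f-f_1\in V'$. Then $\|f_2\|_2^2\le t^{-100}\langle Gf,f\rangle$ and
$$\tau\|f_1\|_2^2/8\le2\langle G'f,f\rangle+6\tau\|f_2\|_2^2/t.$$
Thus $\langle(G+G')f,f\rangle>t^{102}\|f\|_2^2$. Adding the three codimensions gives the second bound. □

**Lemma 4.5** *Let $p\ge1$, and let $X$ consist of $m\ge CpM\log D$ independent uniform points. For $1/M\le u\le1$, the expected number of eigenvalues of $G_X$ in $[0,u]$ is at most $5Mu^p$.*

*Proof* Put $\tau=m/(2M)$. We can couple $X_\tau\subset X$ outside an event of probability $e^{-m/6}\le M^{-p}$. So it suffices to show $\nu_\tau(u)\le4u^p$.

Let $L_j=200^j$, $t_j=D^{-C_0L_j}$ and $q_j=2^{-j}$. Put $\tau_0=\tau/(10e^8)$ and $\tau_{j+1}=(1+4q_j)\tau_j$, so that $\tau_j\le\tau/10$. We claim that, as long as $L_j$ is admissible,
$$\nu_{\tau_j}(t_j^{1/2})\le800^{-j}/D=q_j^2/(DL_j). \tag{4.7}$$
For $j=0$ this follows from Lemma 2.1. Since $t_{j+1}^{1/2}=t_j^{100}$, Lemmas 4.3 and 4.4 give the induction step:
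$$\nu_{\tau_{j+1}}(t_{j+1}^{1/2})\le\exp(-c\,12^j\tau_0)+2t_j^{50}\le800^{-j-1}/D.$$

By (4.7) and monotonicity, Lemma 4.3 also applies with $q=1$ and intensity $\tau/10$. It gives $\pi_{\tau/2}(t_j)\le e^{-cL_j\tau}$. The second part of Lemma 4.4 then yields
$$\nu_\tau(t_j^{102})\le4e^{-cL_j\tau}\le4t_{j+1}^{102p}.$$

If $1/M\le u\le t_0^{102}$, choose $j$ with $t_{j+1}^{102}<u\le t_j^{102}$. Then $L_j$ is admissible and the assertion follows. If $u>t_0^{102}$, Lemma 2.1 gives $\nu_\tau(u)\le e^{-\tau/4}\le u^p$. □

### 4.3 Analysis of $[g]_X$

For an operator $\Xi$ with values in $V_\Lambda$ we use the normalized Schatten norms $|||\Xi|||_r=(d^{-1}\operatorname{tr}(\Xi\Xi^*)^{r/2})^{1/r}$. They increase with $r$ and satisfy Hölder's inequality. Below, $\gamma$ is a real standard Gaussian vector, independent of everything else.

**Lemma 4.6** *Let $g\in V_\Lambda$, let $y_1,\dots,y_m$ be independent uniform points with $m\le d$, and put $\Xi\gamma=\frac3m\sum_i\gamma_ig(y_i)\delta_{y_i}$. Then*

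(i) *$\mathbb E\,\mathcal N\big(g-\frac1m\sum_ig(y_i)\delta_{y_i}\big)\le\mathbb E\,\mathcal N(\Xi\gamma)$ for every seminorm $\mathcal N$;*

(ii) *$\mathbb E|||\Xi|||_{20}\le C\sqrt d\,m^{-1}\|g\|_{20}$;*

(iii) *$\mathbb E\|P_S\Xi\gamma\|_r\le C\sqrt{M/m}\,\|g\|_r$ for $r\in\{2,20\}$, provided $m\ge M$.*

*Proof* Since $\int g(y)\delta_y\,dy=g$, part (i) is Gaussian symmetrization, whose constant is $\sqrt{2\pi}<3$.

For (ii), let $\Gamma$ be the Gram matrix of the unit vectors $\delta_{y_i}/\sqrt d$. The Lieb–Thirring inequality $\operatorname{tr}(Q^*\Gamma Q)^{10}\le\operatorname{tr}((QQ^*)^{10}\Gamma^{10})$ [3], with $Q$ diagonal, gives
$$\operatorname{tr}(\Xi^*\Xi)^{10}\le(9d/m^2)^{10}\sum_i|g(y_i)|^{20}(\Gamma^{10})_{ii}.$$
By translation invariance, $\mathbb E[(\Gamma^{10})_{ii}\mid y_i]=m^{-1}\mathbb E\operatorname{tr}\Gamma^{10}$. Lemma 2.1 gives $\mathbb E\operatorname{tr}\Gamma^{10}\le Cd$, and (ii) follows.

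For $r=2$, part (iii) is a direct computation. For $r=20$ put $\Delta=\sum_{k\in S}e_k$, so that $\|\Delta\|_2^2=M$ and $\|\Delta\|_{20}^{20}\le M^{19}$. We integrate over $\gamma$ and apply Rosenthal's inequality $\mathbb E(\sum\xi_i)^{10}\le C(\sum\mathbb E\xi_i)^{10}+C\sum\mathbb E\xi_i^{10}$ for independent $\xi_i\ge0$. This gives
$$\mathbb E|P_S\Xi\gamma|^{20}\le C\big(m^{-1}|g|^2*|\Delta|^2\big)^{10}+Cm^{-19}|g|^{20}*|\Delta|^{20}.$$
By Young's inequality the integral is at most $C(M/m)^{10}\|g\|_{20}^{20}$. □

The next lemma splits a Gaussian polynomial into a part with bounded coefficients and a small remainder. Its first step follows the truncation argument of [10]. The new point is that a Schatten norm of order $10$ controls the $L^{20}$-norm of the remainder. This restores the integrability lost through the small eigenvalues.

**Lemma 4.7** *Let $\Xi:\mathbb C^m\to V_{\Lambda\setminus S}$ be a fixed operator with $|||\Xi|||_{10}\le\beta$, and let $\xi=\Xi\gamma$. Assume $\mathbb E|\hat\xi(k)|^2\le\sigma^2$ for all $k$. For $H\ge e$ there is a decomposition $\xi=u+r$ in $V_{\Lambda\setminus S}$ with*
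$$\|\hat u\|_\infty\le C\min\{\sigma,\beta H\}\sqrt{\log H}+C\beta/H,\qquad\mathbb E\|r\|_{20}\le C\beta\sqrt d/H.$$

*Proof* Suppose first only that $\Xi$ has operator norm at most $s\ge e$. We may then assume $\sigma\le s$. Let $\hat u(k)$ be the point nearest to $\hat\xi(k)$ in the disc of radius $C\sigma\sqrt{\log s}$ about zero. The Gaussian tail bound gives $\mathbb E\|r\|_2^2\le Cds^{-200}$.

For each $y$, the map $\gamma\mapsto r(y)$ is odd and $s\sqrt d$-Lipschitz. Gaussian concentration therefore gives $\mathbb E\|r\|_{40}^{40}\le(Cs\sqrt d)^{40}$. Hölder's inequality between the exponents $2$ and $40$, with weights $1/19$ and $18/19$, shows that
$$\|\hat u\|_\infty\le C\sigma\sqrt{\log s},\qquad\mathbb E\|r\|_{20}\le C\sqrt d/s. \tag{4.8}$$

In the general case normalize $\beta=1$ and put $s_n=2^nH$. Write $\Xi=\sum_{n\ge0}\Xi_n$, where $\Xi_0$ contains the singular values up to $H$ and $\Xi_n$ those in $(s_{n-1},s_n]$. Apply (4.8) to $\Xi_0$ with $s=H$ and standard deviation $\min\{\sigma,H\}$.

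For $n\ge1$ we have $\operatorname{tr}\Xi_n\Xi_n^*\le Cds_n^{-8}$. So the set $E_n$ of frequencies at which $\Xi_n\gamma$ has variance above $s_n^{-4}$ has at most $Cds_n^{-4}$ elements. At each point, $P_{E_n}\Xi_n\gamma$ is Gaussian with variance at most $s_n^2|E_n|\le Cd/s_n^2$. We put this part into $r$. To the rest of $\Xi_n\gamma$ we apply (4.8) with $s=s_n$ and $\sigma=s_n^{-2}$. Summation over $n$ finishes the proof. □

**Lemma 4.8** *Let $X$ consist of $N$ independent uniform points, where $CM\log D\le N\le d$. There is an event $\Omega_0$ of probability at least $0.9$ on which $G_X$ is invertible, such that for every $g\in V_S$,*
$$\mathbb E\big(1_{\Omega_0}[g]_X\big)\le C\sqrt{\frac{\log D}N}\,\Big(\|g\|_2+\frac{\|g\|_{20}}D\Big).$$

*Proof* We take the following disjoint batches from $X$:

- a batch $X_0$ of $\lceil N/4\rceil$ points;
- batches $Y_j$ of $\lceil2^{-j}M\rceil$ points, for $1\le j\le n=\lceil\log_2d\rceil$;
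- batches $Y_j'$ of $\lceil C_1M+2^{-j-2}N\rceil$ points, for $1\le j\le n'=\lceil7\log D\rceil$.

Here $C_1$ is chosen so that the factor in Lemma 4.6(iii) is at most $1/4$. The batches fit into $X$ because $\log d\le\log M+\log D$.

*Step 1. Elimination of $S$.* Our assumptions imply $M\ge4$. By Lemma 4.5 with $p=42$, with probability at least $0.95$ the operator $G_{X_0}$ has no eigenvalue below $1/M$ and $\operatorname{tr}G_{X_0}^{-40}\le CM$. By Lemma 2.1, the operator $\mathcal G=M^{-1}\sum_{x\in X_0}\delta_x\delta_x^*$ satisfies $|||\mathcal G|||_{40}\le CD$ with probability at least $0.95$.

Let $\Omega_0$ be the intersection of these events, and fix $X_0$ in it. The operator $\mathcal W=\mathrm{Id}-\mathcal GG_{X_0}^{-1}P_S$ maps $V_\Lambda$ into $V_{\Lambda\setminus S}$, and $|||\mathcal W|||_{20}\le CD$. Moreover, $g-\mathcal Wg$ is always a linear combination of the $\delta_x$, $x\in X_0$.

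*Step 2. A bound with a polynomial loss.* For $1\le j\le n+1$ define the seminorm
$$\mathcal N_j(g)=\mathbb E\,[g]_{X_0\cup Y_j\cup\dots\cup Y_n}$$
on $V_\Lambda$. By (4.1), $\mathcal N_j(g)=\mathcal N_j(\mathcal Wg)$. Let $a_j$ be the best constant in $\mathcal N_j(g)\le a_jd^{-1/2}\|g\|_{20}$. Since $\mathcal N_{n+1}(g)\le\|\mathcal Wg\|_2$, we have $a_{n+1}\le CDd$.

Let $\Xi$ be the operator of Lemma 4.6 for $g$ and $Y_j$. By (4.1) and that lemma,
$$\mathcal N_j(g)\le\mathbb E\,\mathcal N_{j+1}(\mathcal W\Xi\gamma),\qquad\mathbb E|||\mathcal W\Xi|||_{10}\le C2^jD^2d^{-1/2}\|g\|_{20}.$$
Applying Lemma 4.7 conditionally on $Y_j$, we obtain
$$a_j\le b_j\big(H^2+a_{j+1}/H\big),\qquad b_j=C2^jD^2.$$
The choice $H=16b_j$ gives $a_j\le256b_j^3+a_{j+1}/16$. Iteration yields $a_1\le CD^6$.

*Step 3. Removal of the loss.* Let $g_0=g$. Given $g_{j-1}$, let $\Xi_j$ be the operator of Lemma 4.6 for $g_{j-1}$ and $Y_j'$. With a fresh Gaussian vector $\gamma^{(j)}$ put
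$$g_j=P_S\Xi_j\gamma^{(j)},\qquad\xi_j=P_{\Lambda\setminus S}\Xi_j\gamma^{(j)}.$$
At stage $j$ we apply (4.1) and Lemma 4.6(i) to the expected seminorm formed with $X_0$, all $Y_i$, and the $Y_i'$ with $i>j$. This seminorm is at most $\mathcal N_1$, so
$$\mathbb E[g]_X\le\sum_{j\le n'}\mathbb E\,\mathcal N_1(\xi_j)+\mathbb E\,\mathcal N_1(g_{n'}).$$
By Lemma 4.6(iii), $\mathbb E\|g_j\|_r\le4^{-j}\|g\|_r$ for $r=2,20$. The last term is thus at most $C\|g\|_{20}/(D\sqrt d)$.

Conditionally on $\Xi_j$, Lemma 4.7 applies to $\xi_j$ with $\beta=|||\Xi_j|||_{20}$ and $\sigma^2=9|Y_j'|^{-2}\sum_{y\in Y_j'}|g_{j-1}(y)|^2$. These quantities satisfy
$$\mathbb E\sigma\le C2^{-j}N^{-1/2}\|g\|_2,\qquad\mathbb E\beta\le C4^{-j}Dd^{-1/2}\|g\|_{20}.$$
Taking $H=D^8$ and using $a_1\le CD^6$, we get
$$\mathbb E\,\mathcal N_1(\xi_j)\le C2^{-j}\Big(\sqrt{\frac{\log D}N}\,\|g\|_2+\frac{\|g\|_{20}}{D\sqrt d}\Big).$$
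Now sum over $j$ and use $N\le d$. □

### 4.4 Proof of Theorem 3.1

Let $T^*\subset S$ be the union of the orbits that meet $T$. Suppose that the quaternionic matrix has $j$ eigenvalues in $[0,u]$. Then $\sum_{x\in X}|f(x)|^2\le u|S|\,\|f\|_2^2$ on a space of real dimension $4j$ of functions with components in $V_{T^*}$.

On all such functions, this quadratic form is the direct sum of four copies of the corresponding form on the real elements of $V_{T^*}$. By the min–max principle and complexification, $G_X$ has at least $j$ eigenvalues in $[0,u]$. The theorem follows from Lemma 4.5 with $D=ed/|S|$, since $|S|$ lies between the original $M$ and $4M$. □

### 4.5 Proof of Theorem 3.2

We may assume $N\le d$ and $T=\operatorname{supp}c$. Take $D=eAd/M$, so that $\|g^\alpha\|_2+\|g^\alpha\|_{20}/D\le2\sqrt M$. Split $X$ into $\lceil\log_2(1/\epsilon)\rceil$ groups of at least $CM\log D$ points each.

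For each group $X'$, Lemma 4.8 gives $\mathbb E(1_{\Omega_0}[g^\alpha]_{X'})\le1/100$. By Markov's inequality, $X'$ satisfies the hypotheses of Lemma 4.1 with probability at least $1/2$. The groups are independent, and one successful group suffices. □

### 4.6 Proof of Theorem 3.3

Increasing $C_p$, we may assume that $N\le d$ and that $M$ exceeds any given constant depending on $p$. Take $D=ed/M$. As in [10], we combine a bound on the radius of $\mathcal K_X$ with convex concentration. Each exceptional event below has probability at most $CM^{-p-1}$.

*Step 1. The radius.* We show that $G_X$ is invertible and
$$\|P_Sf\|_2\le M^{-1/5}\qquad\text{for all }f\in\mathcal K_X. \tag{4.9}$$
Take disjoint batches $X_0,X_1\subset X$ of $m=\lfloor N/2\rfloor$ points, and put $\|f\|_{X_0}^2=m^{-1}\sum_{x\in X_0}|f(x)|^2$. Outside an exceptional event,
$$\|f\|_2\le M^{1/100}\|f\|_{X_0},\qquad f\in V_S.$$
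For $m/M\le M^{1/100}$ this follows from Lemma 4.5 with exponent $100(p+2)$ and $u=M^{-1/100}$. Otherwise it follows from Lemma 2.1.

For $k\notin S$ let $\varphi_k$ be $e_k$ minus its least squares fit from $V_S$ on $X_0$. Then $\|\varphi_k\|_2\le2M^{0.01}$, $\|\varphi_k\|_\infty\le2M^{0.51}$, and $\langle\varphi_k,e_l\rangle=\delta_{kl}$ for $l\notin S$. We have $(p+3)(\log d)/m\le(\log M)/M$. So Bernstein's inequality and a union bound give, outside an exceptional event,
$$\Big|\frac1m\sum_{X_1}\varphi_k\overline{e_l}-\delta_{kl}\Big|\le\mu,\qquad\Big|\frac1m\sum_{X_0}e_k\overline{e_l}-\delta_{kl}\Big|\le\mu$$
for all $k,l\notin S$, where $\mu=M^{-0.45}$.

Let $f\in\mathcal K_X$. Since $f$ vanishes on $X_0$, we have $f=\sum_{k\notin S}\hat f(k)\varphi_k$. Since it also vanishes on $X_1$, the first estimate gives $|\hat f(l)|\le\mu$ for $l\notin S$. The second estimate then gives
$$\|P_Sf\|_{X_0}^2=\|P_{\Lambda\setminus S}f\|_{X_0}^2\le2\mu,$$
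and (4.9) follows.

*Step 2. The average over the signs.* Put $g_O=\sum_{k\in O\cap T}\Psi_ku_k$ and $g_\varepsilon=\sum_O\varepsilon_Og_O$. Khintchine's inequality gives $\mathbb E_\varepsilon\|g_\varepsilon^\alpha\|_{20}\le C\sqrt M$. Define
$$\omega(X)=\sum_\alpha\mathbb E_\varepsilon[g_\varepsilon^\alpha]_X.$$
By Lemma 4.8, a set of $\lfloor N/8\rfloor$ independent uniform points lies in the increasing family $\{\omega\le1/200\}$ with probability at least $0.8$. Hence $Z_{N/4}$ does so with probability at least $1/2$.

We apply Lemma 2.2(ii) with $q=1$ and $\kappa=2(p+1)\log M$, and couple $Z_{N/2}\subset X$ as before. Outside an exceptional event there is a set $Y$ with $|Y|\le\kappa$ and $\omega(X\cup Y)\le1/200$.

It remains to remove $Y$. The restrictions to $Y$ of the elements of $\mathcal K_X$ form a compact symmetric convex set of real dimension at most $2\kappa$. This set is covered by at most $25^\kappa$ translates of its half, centered at restrictions of functions $f_i\in\mathcal K_X$. Thus every $f\in\mathcal K_X$ can be written as $f_i+\frac12f'+\frac52f''$ with $f'\in\mathcal K_X$ and $f''\in\mathcal K_{X\cup Y}$. Therefore
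$$[g]_X\le2\max_i|\langle f_i,g\rangle|+5[g]_{X\cup Y}.$$

The functions $g_O^\alpha\in V_S$ are orthogonal and have norm at most $2$. By (4.9),
$$\sum_O|\langle f,g_O^\alpha\rangle|^2\le4M^{-2/5},\qquad f\in\mathcal K_X. \tag{4.10}$$
The maximal inequality for subgaussian variables now gives $\omega(X)\le1/40+C\sqrt\kappa\,M^{-1/5}\le1/30$.

*Step 3. Concentration.* The function $\varepsilon\mapsto[g_\varepsilon^\alpha]_X$ is convex and has a median of at most $1/15$. By (4.10) it is $2M^{-1/5}$-Lipschitz. Talagrand's inequality states that a convex $\lambda$-Lipschitz function of independent signs exceeds its median by $s$ with probability at most $4e^{-s^2/(16\lambda^2)}$.

So the four inequalities $[g_\varepsilon^\alpha]_X\le1/10$ hold for all but a fraction $16\exp(-cM^{2/5})\le\exp(-M^{1/3})$ of the signs. Lemma 4.1 completes the proof. □

## 5 Applications

A color image is a polynomial $f$ with vanishing real part, whose other three components are the color channels. Write $f=\sum_Of_O$ according to orbits. The real parts of the $f_O$ have disjoint spectra, so each of them vanishes. Hence $\sum_O\varepsilon_Of_O$ again has vanishing real part. Theorem 3.3 with $p=1$ gives the following statement for a fixed sampling ratio.

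**Corollary 5.1** *There is an absolute constant $c>0$ such that the following holds. Let $0<\theta<1$, $N\ge\theta d$ and $M=\lfloor c\theta d/\log(e/\theta)\rfloor\ge1$. Let $f$ be any color image with at most $M$ non-zero coefficients. With probability at least $1-1/M$, all but a fraction $\exp(-M^{1/3})$ of the images $\sum_O\varepsilon_Of_O$ are recovered.*

For fixed $\theta$ the linear order in $d$ is optimal, although our constants are far too weak for numerical predictions. The experiments in [13] sample pixels rather than arbitrary points of the torus. The Dirac comb of [9] shows that this distinction matters.

**Proposition 5.2** *Let $2\rho+1=ab$ with odd integers $a,b$, and let $T=\Lambda\cap a\mathbb Z^2$, so that $M=|T|=d/a^2$. Fix unit quaternions $u_k$ and moduli $a_k>0$. Draw $N\le\frac12M\log M$ independent uniform points from the pixel grid $h\mathbb Z^2$. With probability tending to one as $M\to\infty$, recovery fails for at least half of the choices of signs.*

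*Proof* The pixels fall into $M$ classes modulo $bh\mathbb Z^2$. By the coupon collector's bound, with probability tending to one some class contains no sample. Let $x_0$ be a point of this class.

The polynomial $M^{-1}\sum_{k\in T}e_k(x-x_0)$ is real, and on the grid it is the indicator function of that class. Its product with $u_0$ therefore vanishes at all samples. This product has the form $\sum_{k\in T}\Psi_kz_k$ with $z_0=u_0/M$.

If $c$ is a minimizer, the derivative of $s\mapsto\|c+sz\|_{\ell_1}$ at zero must vanish. This derivative is $\sum_{k\in T}\varepsilon_{O(k)}\operatorname{Re}(\overline{u_k}z_k)$. Changing the sign of the orbit $\{0\}$ changes it by $2/M$ in absolute value, so it vanishes for at most half of the choices. □

For fixed $a$, this support needs at least a multiple of $M\log M$ random pixels. By Theorem 3.3, a multiple of $M$ random points of the torus is enough.
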